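# MEMORY AND ACCURACY OF FINITE SEARCH AUTOMATA IN HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A functional with values in $[0,1]$ and $K$-Lipschitz gradient attains its minimum in a known compact set $\Theta$. It is minimized from unbiased binary measurements by a randomized automaton with $N$ states, which has no clock and cannot read its position. We study the least possible steady-state error. For multiextremal functionals, when $\Theta$ has superlogarithmic entropy, the entropy determines this error up to absolute constants for large $N$. For pseudoconvex functionals the error is asymptotic to $Kw_N^2/2$, where $w_N$ is the Kolmogorov $(N-1)$-width of $\Theta$, provided $w_N^2N\log^{3/2}N\to0$. It vanishes exactly when $w_N=0$. Thus on a $d$-dimensional ball, $d+1$ states are necessary and sufficient for arbitrary accuracy in the pseudoconvex class.

**1°.** Let $H$ be a real separable Hilbert space, of finite or infinite dimension, and let $\Theta\subset H$ be a compact set of diameter $D>0$. Fix $K>0$. Denote by $\mathcal M$ the class of functionals on $H$ for which

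$$0\le f(X)\le1,\qquad \|\nabla f(X)-\nabla f(X')\|\le K\|X-X'\|; \tag{1}$$

$$f(X^*)=\inf_H f\quad\text{for some }X^*\in\Theta. \tag{2}$$

These may have any number of local minima. Denote by $\mathcal U\subset\mathcal M$ the subclass of pseudoconvex functionals, those for which

$$f(X')<f(X)\ \Longrightarrow\ (\nabla f(X),X'-X)<0. \tag{3}$$

A measurement at $X$ gives $y\in\{0,1\}$, equal to 1 with conditional probability $f(X)$ given the past. Any unbiased measurement with values in $[0,1]$ reduces to this one by randomization, so this is the least favorable noise of that kind.

Vaisbord and Yudin <sup>(1)</sup> combined stochastic approximation with random jumps, triggered by an automaton with $N$ states. Their theorem gives any prescribed steady-state accuracy when $N$ is large enough. It does not say how large $N$ must be, whether a better process could keep $N$ bounded, or what the local steps gain. The present paper studies these questions for processes in which the automaton is the entire memory. In <sup>(1)</sup> the local step also uses a clock and a stored direction, and the class of functionals is different.

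The closest sharp results on automata concern finitely many actions <sup>(2–4)</sup> or passive inference <sup>(5,6)</sup>. Memory bounds for Lipschitz bandits in finite dimension <sup>(7)</sup> treat a finite horizon with a free clock. In <sup>(8)</sup> a rank argument shows that a deterministic perturbation cycle for a particular gradient estimate in $\mathbb R^d$ has length at least $d+1$. Our main contribution is a pair of lower bounds that hold for all automata of the kind defined below, with no restriction on the laws of their steps and jumps. The upper bounds adapt known devices: the counter of <sup>(1–3)</sup> and the one-measurement gradient estimate of <sup>(8,9)</sup>.

**2°.** Consider a Markov process $(X_n,\eta_n)$, $n\ge0$, where $X_n\in H$ and $\eta_n\in\{1,\dots,N\}$. At time $n$ a measurement $y_n$ is made at $X_n$. Then a state $j$, a vector $v\in H$ and the kind of move are drawn, and

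$$\eta_{n+1}=j,\qquad X_{n+1}=\begin{cases}X_n+v&\text{(a step)},\\ v&\text{(a jump)}.\end{cases} \tag{4}$$

The joint law of these three choices is arbitrary, but depends only on $(\eta_n,y_n)$. These $2N$ laws and the law of $(X_0,\eta_0)$ constitute an *automaton* $\mathfrak A$. Dependence on $X_n$ is excluded because the digits of $X_n$ would supply unlimited memory.

For a class $\mathcal F$ put

$$R(\mathfrak A,f)=\limsup_{n\to\infty}\mathsf Ef(X_n)-\inf f,\qquad R_N(\mathcal F)=\inf_{(\mathfrak A_k)}\ \sup_{f\in\mathcal F}\ \limsup_{k\to\infty}R(\mathfrak A_k,f),$$

where the infimum is over sequences of automata with $N$ states. Thus all parameters except $N$ may be tuned without limit.

Let $M(r)$ be the largest number of points of $\Theta$ at mutual distances greater than $r$. Put

$$\mathcal H(r)=\log M(r),\qquad r_N=\sup\{r>0:\mathcal H(r)\ge4NKr^2\},\qquad \varepsilon_N=Kr_N^2,$$

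$$w_N=\inf_\Pi\max_{\theta\in\Theta}\operatorname{dist}(\theta,\Pi),\qquad \Lambda(\omega)=\Big(\frac{1+2\omega}{1-2\omega}\Big)^N.$$

Here $\Pi$ runs over affine planes of dimension at most $N-1$. Unless a dependence is indicated, $c$, $C$ and the constants in $O(\cdot)$ are positive and absolute.

**Theorem 1.** *For all $N\ge1$, $0<r<D$ and $0<\kappa\le\min(Kr^2/128,\,1/4)$,*

$$\kappa\Big(1-\frac{CN^2(D/r)^4\Lambda(\kappa)}{M(r)}\Big)\le R_N(\mathcal M)\le\frac{Kr^2}2+\frac{\mathcal H(r)}{4N-3}. \tag{5}$$

*If $\mathcal H(r)/\log(1/r)\to\infty$ as $r\to0$, then $c\varepsilon_N\le R_N(\mathcal M)\le C\varepsilon_N$ for all large $N$. If in addition $\mathcal H(2r)/\mathcal H(r)\to1$, then $R_N(\mathcal M)\sim\varepsilon_N$.*

The first entropy condition holds for every infinite-dimensional convex $\Theta$, since such a set contains balls of every finite dimension.

**Theorem 2.** *For every $\gamma\in(0,1)$ there is $c(\gamma)>0$ such that, for all $H,\Theta,K,N$,*

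$$(1-\gamma)\min\Big\{\frac{Kw_N^2}2,\ \frac{c(\gamma)}{N\log^{3/2}(N+1)}\Big\}\le R_N(\mathcal U)\le\frac{Kw_N^2}2. \tag{6}$$

*In particular, $R_N(\mathcal U)=0$ if and only if $\Theta$ lies in a plane of dimension at most $N-1$. If $w_N^2N\log^{3/2}N\to0$, then $R_N(\mathcal U)=(1+o(1))Kw_N^2/2$.*

For the ellipsoid with semiaxes $k^{-p}$, $k\ge1$, it is classical that $w_N=N^{-p}$ and $\mathcal H(r)\asymp r^{-1/p}$ <sup>(10,11)</sup>. Hence

$$R_N(\mathcal M)\asymp N^{-2p/(2p+1)}\quad(p>0),\qquad R_N(\mathcal U)\sim\tfrac12KN^{-2p}\quad(p>1/2).$$

For a $d$-dimensional ball, $R_N(\mathcal U)=0$ exactly when $N\ge d+1$. In contrast, if $d\ge5$, then (5) with small $r$ gives $R_N(\mathcal M)>0$ for every $N$.

**3°.** We begin with a reduction common to both lower bounds. Modify an automaton so that at each time, with probability $\delta>0$, it jumps to an independent copy of $(X_0,\eta_0)$. Delete the unreachable states, and call the result *regular*. Having fewer than $N$ states only improves the estimates below.

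The unique stationary law of the modified process is $\delta\sum_n(1-\delta)^n\mu_n$, where $\mu_n$ is the law of the original process at time $n$. As $\delta\to0$, the upper limit of its stationary error is therefore at most $R(\mathfrak A,f)$.

So, to prove $R_N(\mathcal F)\ge b$, it suffices to find a fixed *finite* family in $\mathcal F$ on which every regular automaton has maximal stationary error at least $b$. Finiteness allows passage to subsequences, first in $\delta$ and then in $k$. All automata in the lower bounds are henceforth regular, and $\mathsf P_f,\mathsf E_f$ refer to the stationary process.

The process for $f\equiv1/2$ will be called *free*. In it $\eta_n$ is an irreducible Markov chain, with stationary law $\pi$. Let $\zeta$ be the first $n\ge1$ at which $X_n$ is produced by a jump. Let $T_i$ be the mean of $\zeta$ for the free process started in state $i$.

We use the Markov chain tree theorem, applied to finite memory in <sup>(5)</sup>. If a finite chain has a unique stationary law, the weight of a state is proportional to the sum, over spanning trees directed toward that state, of the products of the transition probabilities along the edges.

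**Lemma 1.** *Let $|f-1/2|\le\omega<1/2$ and $\Lambda=\Lambda(\omega)$. Then*

$$\Lambda^{-1}\pi_i/2\le\mathsf P_f(\eta_n=i,\ y_n=y)\le\Lambda\pi_i/2.$$

*Starting from any point in state $i$, the mean of $\zeta$ is at most $\Lambda T_i$.*

**Proof.** The stationary law of $\eta_n$ is invariant for the finite chain in which the input in state $j$ has mean $\mathsf E_f(f(X)\mid\eta=j)$. Its transition probabilities differ from the free ones by factors in $[1-2\omega,1+2\omega]$. A tree has $N-1$ edges, and the input contributes one more such factor. This gives the first assertion.

For the second, let $m_j$ be the mean number of visits to $j$ before $\zeta$. Give the input in state $j$ the mean obtained by averaging $f$ over these visits. Send all jumps to a new state $0$, which always leads to $i$. Then $(1,m_1,\dots,m_N)$ is an invariant measure of the resulting chain. So $m_j$ is a ratio of two tree sums with $N$ edges per tree, and exceeds its free value by a factor of at most $\Lambda$. ∎

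Start the free process in state $i$. Put $S_n=X_n-X_0$, and let $\tau$ be the time of first return to $i$. Define

$$\nu_i^y(\cdot)=\mathsf P(S_\tau\in\cdot\,,\ \tau<\zeta\mid y_0=y),\qquad \nu_i=\tfrac12(\nu_i^0+\nu_i^1). \tag{7}$$

These measures have mass at most $1-\delta$. Between jumps, the positions of the free process at its visits to $i$ form a killed random walk with step law $\nu_i$. This reduction to a random walk is familiar for automata on a lattice; compare <sup>(12)</sup>.

**4°.** We prove Theorem 1. The lower bound rests on the fact that a random walk visits few small balls in a bounded set, whatever the dimension.

**Lemma 2.** *Let $\theta_1,\dots,\theta_M\in\Theta$ be at mutual distances greater than $r$, where $r<D$. Let $B_k$ be the closed ball of radius $\rho=r/4$ about $\theta_k$. For a random walk in $H$ with any starting point and any step law $\nu$ of mass less than 1, the mean number of balls $B_k$ visited is at most $C(D/r)^4$.*

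**Proof.** Put $U=\sum_{n\ge0}\nu^{*n}$. Let $U(t)$ be its mass in the closed ball of radius $t$ about $0$, and let $\Phi(t)=\int e^{-\|x\|^2/2t^2}dU$. We claim that

$$\Phi(t)\le34k^4\,\Phi(t/k),\qquad k=1,2,\dots \tag{8}$$

By projection and dominated convergence we may suppose $\dim H<\infty$. Let $\psi(\xi)=\mathsf E(1-z)$, where $z=e^{\mathrm i(\xi,v)}$ for a step $v$, and $z=0$ if the walk is killed. Then $\Phi(t)$ is the mean of $\operatorname{Re}\,\psi(\xi/t)^{-1}$ over a standard Gaussian $\xi$. We have

$$|1-z^k-k(1-z)|\le\tfrac12k(k-1)|1-z|^2\le k(k-1)\operatorname{Re}(1-z),$$

$$\operatorname{Re}(1-z)\le2\operatorname{Re}(1-z^k)+2\operatorname{Re}(1-z^{k+1}).$$

The first line gives $|\psi(k\xi)|\le k^2|\psi(\xi)|$. Together with the second, this yields

$$\operatorname{Re}\frac1{\psi(\xi)}\le2k^4\operatorname{Re}\frac1{\psi(k\xi)}+2(k+1)^4\operatorname{Re}\frac1{\psi((k+1)\xi)}.$$

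Since $\Phi$ is nondecreasing, (8) follows.

Splitting the integral at $\|x\|=\rho$ gives $\Phi(t)\le U(\rho)+e^{-3\rho^2/8t^2}\Phi(2t)$. With $t=\rho/5$, and $k=2$ in (8), we obtain $\Phi(\rho/5)\le2U(\rho)$. Hence

$$U(2D)\le e^{1/2}\Phi(2D)\le C(D/r)^4U(\rho).$$

After entering $B_k$, the walk spends mean time at least $U(\rho)$ in the concentric ball of radius $2\rho$. These larger balls are disjoint. Their union has diameter at most $2D$, so the mean time spent in it is at most $U(2D)$. ∎

Take $M=M(r)$ such points and set

$$f_k(X)=\tfrac12-\kappa\big(1-\|X-\theta_k\|^2/\rho^2\big)_+^2.$$

The gradient has Lipschitz constant $8\kappa/\rho^2\le K$, so $f_k\in\mathcal M$.

The jumps divide a trajectory into cycles. A cycle starts with one of at most $2N$ laws $\lambda$, according to the pair $(\eta_n,y_n)$ that caused the jump. Let $T^\lambda$ be the mean length of a free cycle with initial law $\lambda$. The mean length of its part from the first entry into $B_k$ onward is

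$$T_k^\lambda=\sum_i\mathsf P^\lambda(B_k\text{ is first entered in state }i)\,T_i.$$

Apply Lemma 2 from the first visit to $i$, and note that $\mathsf P^\lambda(i\text{ is visited})\,T_i\le T^\lambda$. This gives $\sum_kT_k^\lambda\le CN(D/r)^4T^\lambda$. Dividing by $T^\lambda$ and summing over $\lambda$, we find one $k$ such that

$$T_k^\lambda\le\beta T^\lambda\quad\text{for all }\lambda,\qquad \beta=CN^2(D/r)^4/M.$$

We may assume $\beta<1$. Under $f_k$, a cycle evolves as a free cycle until it enters $B_k$. It therefore spends mean time at least $(1-\beta)T^\lambda$ outside $B_k$. By Lemma 1 it spends mean time at most $\Lambda(\kappa)\beta T^\lambda$ inside.

Decomposition by the last jump shows that the stationary law is a nonnegative combination of the occupation measures of cycles. Thus

$$\mathsf P_{f_k}(X\notin B_k)\ge\frac{1-\beta}{1-\beta+\Lambda(\kappa)\beta}\ge1-\Lambda(\kappa)\beta.$$

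The error outside $B_k$ equals $\kappa$, and the lower bound in (5) follows.

For the upper bound, note that the same $M$ points form an $r$-net of $\Theta$. Fix $0<\alpha<1/2$ and reverse each measured bit with probability $\alpha$, so that its mean becomes $\tilde f=\alpha+(1-2\alpha)f$. On the bit 0, pass from state $i$ to $\min(i+1,N)$. On the bit 1, pass to $i-1$ with probability $\alpha^2$, and otherwise stay. A passage down from state 1 is replaced by a jump to a uniform point of the net, in state 1. The process starts in the same way and makes no other moves.

Put $p=\alpha^2\tilde f(x)$ and $q=1-\tilde f(x)$, so that $q/p\ge1/\alpha$. The mean length of a cycle at $x$ is

$$T(x)=\frac1p\sum_{j<N}\Big(\frac qp\Big)^j,\qquad 1\le\frac{T(x)}{q^{N-1}p^{-N}}\le\frac1{1-\alpha}.$$

The limiting law $\mu(x)$ is proportional to $T(x)$. Moreover,

$$-\frac{d}{d\tilde f}\log(q^{N-1}p^{-N})=\frac{N-1}{1-\tilde f}+\frac N{\tilde f}\ge(\sqrt{N-1}+\sqrt N)^2\ge4N-3.$$

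If $x^\circ$ minimizes $f$ on the net, then $\mu(x)\le T(x)/T(x^\circ)$ gives

$$(1-2\alpha)(4N-3)\big(f(x)-f(x^\circ)\big)\le-\log\mu(x)-\log(1-\alpha).$$

Average over $\mu$, whose entropy is at most $\log M$. Since $f(x^\circ)\le\inf f+Kr^2/2$, letting $\alpha\to0$ completes the proof of (5).

Finally, $r_N\to0$ and $\mathcal H(2r_N)\le4N\varepsilon_N\le\mathcal H(r_N/2)$. Under the first entropy condition this implies $\log(N^2/r_N^4)=o(\mathcal H(r_N/2))$. Also $\log\Lambda(\kappa)\sim4\kappa N$ as $\kappa\to0$. The order of $R_N(\mathcal M)$ follows on taking $r=2r_N$ on the right of (5), and $r=r_N/2$, $\kappa=\varepsilon_N/512$ on the left.

Under the second condition, $\mathcal H(tr_N)\sim4N\varepsilon_N$ for every fixed $t>0$. Take $r=tr_N$ on the right, and $r=12r_N$, $\kappa=(1-t)\varepsilon_N$ on the left. Letting $N\to\infty$ and then $t\to0$ proves Theorem 1.

**5°.** We turn to the upper bound in Theorem 2. Let $\Pi=x_0+V$ have dimension $m\le N-1$, and let $P_V$ be the orthogonal projector on $V$. Choose vertices $v_1,\dots,v_{m+1}$ of a regular simplex in $V$ with

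$$\sum v_i=0,\qquad \frac1{m+1}\sum v_i\otimes v_i=P_V.$$

Fix an integer $k\ge1$ and a small $b>0$. In state $i$ the automaton draws $j$ uniformly from $\{1,\dots,m+1\}$. With probability $b^4/k$ it jumps to $x_0+bv_j$, and it starts in the same way. Otherwise it makes the step $b(v_j-v_i)-b^3y_nv_i$.

Between jumps, the point $Z_n=X_n-bv_{\eta_n}$ has increments $-b^3y_nv_{\eta_n}$. Given the past before $\eta_n$ is drawn, their mean is $-b^4P_V\nabla f(Z_n)+O(b^5)$. Let $z(t)$ solve

$$\dot z=-P_V\nabla f(z),\qquad z(0)=x_0.$$

By (1), $\|\nabla f\|\le\sqrt{2K}$. During $t/b^4$ steps after a jump, the accumulated bias is $O(b)$, and so is the $L^2$ norm of the martingale part. By Gronwall's inequality, the mean distance from $z(nb^4)$ after $n\le t/b^4$ steps is $O(b)$. The constants here depend only on $K,N,t$.

The stationary time since the last jump, multiplied by $b^4$, tends in law as $b\to0$ to an exponential variable of mean $k$. Thus we can choose $b=b_k$, independently of $f$, so that

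$$\limsup_n\mathsf Ef(X_n)\le\int_0^\infty f(z(kt))e^{-t}dt+\frac1k.$$

The function $f(z(t))$ decreases to a limit. Suppose this limit exceeds $f(x)$ for some $x\in\Pi$. By (3), $\|z(t)-x\|$ is then decreasing. Since $\int_0^\infty\|\dot z\|^2dt\le1$, there is a limit point $\bar z$ with $P_V\nabla f(\bar z)=0$ and $f(\bar z)>f(x)$. This contradicts (3).

So the limit is $\inf_\Pi f$, which is at most $\inf f+\frac12K\operatorname{dist}(X^*,\Pi)^2$. Letting $k\to\infty$ and optimizing over $\Pi$ proves the upper bound in (6).

**6°.** For the lower bound we show that a weak signal can steer an automaton in at most $N-1$ directions. For $\xi\in H$, let $\varphi_i^y(\xi)$ and $\varphi_i(\xi)$ be the Fourier transforms of the measures (7). Put

$$g_i(\xi)=\frac{\varphi_i^1(\xi)-\varphi_i^0(\xi)}{1-\varphi_i(\xi)}.$$

These $N$ numbers govern the response to the signal at the frequency $\xi$. The next lemma requires a bound on only $N-1$ of them. The remaining one is handled by shifting the level of $f$, which the automaton does not know.

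**Lemma 3.** *Let $\ell\ge1$ be an integer, $0<\epsilon\le1/(10\ell)$, $\Gamma\ge N$ and $h=\epsilon/\Gamma$. Suppose $\sum_{i\ge2}|g_i(\xi)|\le\Gamma$. Then the following holds for all but at most one $s\in\{h,2h,\dots,\ell h\}$. Any two measurable functionals $f,f'$ with values in $[\frac12+s,\ \frac12+s+\epsilon h]$ satisfy*

$$\big|\mathsf E_fe^{\mathrm i(\xi,X)}-\mathsf E_{f'}e^{\mathrm i(\xi,X)}\big|\le C\ell^2\epsilon. \tag{9}$$

**Proof.** Define the matrices

$$A^y_{ij}=\mathsf E\big(e^{\mathrm i(\xi,v)};\ \text{a step, with new state }j\ \big|\ i,y\big),$$

and define $J^y_{ij}$ in the same way for jumps. Put $A=\frac12(A^0+A^1)$ and $G=(I-A)^{-1}$. Introduce the row vectors

$$u_i=\mathsf E_f(e^{\mathrm i(\xi,X)};\eta=i),\qquad z_i=\mathsf E_f\big((f(X)-\tfrac12)e^{\mathrm i(\xi,X)};\eta=i\big),$$

and $t_i^y=\mathsf P_f(\eta_n=i,y_n=y)$. Stationarity gives $u=uA+z(A^1-A^0)+\sum_yt^yJ^y$, that is,

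$$u=z(A^1-A^0)G+\sum_yt^yJ^yG. \tag{10}$$

Here $|f-1/2|\le\omega=2\ell h$, and $\omega N\le\omega\Gamma=2\ell\epsilon\le1/5$. By Lemma 1,

$$t_i^y=(1+O(\ell\epsilon))\pi_i/2,\qquad |z_i|\le C\omega\pi_i.$$

The entries of $J^y$ and $G$ are bounded in modulus by their values at $\xi=0$, and at $\xi=0$ we have $\frac12\sum_y\pi J^yG=\pi$. So the last term of (10) has components $u_j^*+O(\ell\epsilon\pi_j)$, where $u^*=\frac12\sum_y\pi J^yG$ does not depend on $f$.

For the free process started in $i$, put

$$e_{ij}^y=\mathsf E\Big(\sum_{0\le n<\min(\tau,\zeta)}e^{\mathrm i(\xi,S_n)}\mathbf 1(\eta_n=j)\ \Big|\ y_0=y\Big),\qquad e_{ij}=\tfrac12(e_{ij}^0+e_{ij}^1).$$

The mean number of visits to $j$ before time $\tau$ is $\pi_j/\pi_i$. Hence $|e_{ij}^0|+|e_{ij}^1|\le2\pi_j/\pi_i$. Also $e_{ii}=1$.

Decomposition at $\tau$ gives $(A^yG)_{ij}=e_{ij}^y-\delta_{ij}+\varphi_i^yG_{ij}$. Averaging over $y$ yields $G_{ij}=e_{ij}/(1-\varphi_i)$, and subtracting then yields

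$$\big((A^1-A^0)G\big)_{ij}=e_{ij}^1-e_{ij}^0+g_ie_{ij}.$$

Substitute this in (10) and use the bound on $\sum_{i\ge2}|g_i|$. With $W=z_1g_1$ we obtain

$$u_j=u_j^*+We_{1j}+O(\ell\epsilon\pi_j). \tag{11}$$

The range of $f$ gives $z_1=su_1+O(\epsilon h\pi_1)$. Using (11) for $j=1$, we find

$$(1-sg_1)W=g_1\big(su_1^*+O(\ell^2\epsilon h\pi_1)\big).$$

The values of $s$ are $h$ apart, so $|1-sg_1|\ge h|g_1|/2$ for all but at most one of them. For these $s$,

$$W=\frac{sg_1u_1^*}{1-sg_1}+O(\ell^2\epsilon\pi_1),$$

and the first term does not depend on $f$. Substituting in (11) and summing over $j$ proves (9). ∎

**7°.** We next find many frequencies that satisfy the hypothesis of Lemma 3. They are nearly orthogonal to certain truncated means of the measures $\nu_i^1-\nu_i^0$. The truncation must itself depend on the law of the frequency, and this leads to a fixed point argument.

**Lemma 4.** *Let $L\subset H$ be a finite-dimensional subspace, $\sigma>0$ and $0<\beta<1$. There are a subspace $V\subset L$ with $\dim V\le N-1$ and a centered Gaussian vector $\xi\in L$ with the following properties. If $P$ is the orthogonal projector on $L\ominus V$ and $|v|_Q^2=\mathsf E(\xi,v)^2$, then*

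$$\|Pv\|\le\sigma|v|_Q\le\|v\|\qquad(v\in H), \tag{12}$$

$$\mathsf P\Big(\sum_{i\ge2}|g_i(\xi)|>C(\beta)N\log^{3/2}(N+1)\Big)\le\beta. \tag{13}$$

**Proof.** Replace the measures (7) by their projections on $L$. Put $t_0=(c\beta/N)^2$ with a small $c$, and define $a\in(0,1/2]$ by $e^{-1/a^2}=t_0$. Let $\chi$ be continuous with values in $[0,1]$, equal to 1 on $[0,a]$ and to 0 on $[2a,\infty)$.

For $T>0$ and vectors $x_2,\dots,x_N$ in the closed unit ball of $L$, set

$$Q=\sigma^{-2}\Big(I+T\sum_{i\ge2}x_i\otimes x_i\Big)^{-1},\qquad m_i=\int\chi(|v|_Q)\,v\,d(\nu_i^1-\nu_i^0),$$

where $|v|_Q^2=(Qv,v)$. The integrand vanishes for $\|v\|>2a\sigma\sqrt{1+NT}$. By dominated convergence, $m_i$ is continuous in the $x_j$, and $\|m_i\|=o(\sqrt T)$ uniformly in them as $T\to\infty$.

By Brouwer's theorem we can arrange that $x_i=m_i/(1+\|m_i\|)$ for all $i\ge2$. Since $(Qx_i,x_i)\le1/(\sigma^2T)$,

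$$|m_i|_Q\le\frac{1+\|m_i\|}{\sigma\sqrt T}\to0.$$

Fix $T$ so large that all $|m_i|_Q\le\delta t_0$. Let $\xi$ have covariance $Q$, and let $V$ be spanned by the $x_i$. Then (12) holds.

Fix $i\ge2$. Put $q_i=1-\nu_i(L)\ge\delta$ and

$$\psi_i=\operatorname{Re}(1-\varphi_i)=q_i+\int(1-\cos(\xi,v))\,d\nu_i,$$

$$\Delta_i=q_i+\int\min(1,|v|_Q^2)\,d\nu_i,\qquad Y_i=\psi_i/\Delta_i.$$

A centered normal variable $x$ of variance $b^2>0$, reduced modulo $2\pi$, has density at most $C/\min(1,b)$. So the ratio $(1-\cos x)/\min(1,b^2)$ is less than $t$ with probability at most $C\sqrt t$. Now $Y_i$ is a weighted average of such ratios and of the constant 1. If $Y_i<t$, then terms carrying at least half the weight are less than $2t$. By Fubini's theorem and Markov's inequality,

$$\mathsf P(Y_i<t)\le C\sqrt t. \tag{14}$$

Consider the numerator of $g_i$. The two numbers $\operatorname{Re}(1-\varphi_i^y)$ are nonnegative and have mean $\psi_i$, so $|\operatorname{Re}(\varphi_i^1-\varphi_i^0)|\le2\psi_i$. Writing $x=(\xi,v)$ and $b=|v|_Q$, we also have

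$$|\operatorname{Im}(\varphi_i^1-\varphi_i^0)|\le|(\xi,m_i)|+2\int|\sin x-\chi(b)x|\,d\nu_i.$$

Treating separately the cases $b\le a$, $a<b<2a$ and $b\ge2a$ gives

$$|\sin x-\chi(b)x|\le C(1-\cos x)+C\,\mathbf 1(b>a)\sqrt{1-\cos x}+2|x|\,\mathbf 1(b<2a,\ |x|>\pi).$$

For $0<b<2a$ the mean of the last term is at most $Cbe^{-\pi^2/2b^2}\le Cb^2t_0$. By the Cauchy–Schwarz inequality, the integral of the middle term is at most $C\sqrt{\psi_i\Delta_i}/a$. Finally, $\mathsf E|(\xi,m_i)|\le\Delta_it_0$. Since $|1-\varphi_i|\ge\psi_i$, it follows that

$$|g_i|\le C+\frac C{a\sqrt{Y_i}}+\frac{\Xi_i}{Y_i},\qquad \Xi_i\ge0,\quad \mathsf E\,\Xi_i\le Ct_0.$$

Let $\Omega$ be the event that all $Y_i\ge t_0$. By (14), $\mathsf P(\Omega)\ge1-\beta/2$ and $\mathsf E(Y_i^{-1/2};\Omega)\le C\log(1/t_0)$. Therefore

$$\mathsf E(|g_i|;\Omega)\le C\log^{3/2}(1/t_0).$$

Summing over $i$ and applying Markov's inequality proves (13). ∎

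**8°.** We complete the proof of Theorem 2. Passing to a subset of $\Theta$, or decreasing $K$, only shrinks the class $\mathcal U$. The widths of finer and finer nets of $\Theta$ tend to $w_N$. So we may suppose that $\Theta$ is finite and $w=w_N>0$.

Put $t=\gamma/8$, $\beta=t\gamma/20$ and $\ell=\lceil1/\beta\rceil$. Choose $\epsilon=\epsilon(\gamma)\le1/(10\ell)$ so that the right side of (9) is at most $\beta$. Let $\Gamma=C(\beta)N\log^{3/2}(N+1)\ge N$ be as in (13), and let $h=\epsilon/\Gamma$.

Define $c(\gamma)=t\epsilon^2/(2C(\beta))$. If the second entry of the minimum in (6) is the smaller, decrease $K$ until the two entries are equal. Then, with $\sigma^2=w^2/t$, we have $\kappa=K\sigma^2\le\epsilon h$.

Consider the finite family

$$f_{\theta,s}(X)=\tfrac12+s+\kappa\big(1-e^{-\|X-\theta\|^2/2\sigma^2}\big),\qquad \theta\in\Theta,\quad s\in\{h,\dots,\ell h\}.$$

It does not depend on the automaton. The values lie in $[0,1]$, the Hessians have norm at most $\kappa/\sigma^2=K$, and (3) holds by radial monotonicity. So the family lies in $\mathcal U$.

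Given a regular automaton, apply Lemma 4 with $L=\operatorname{span}\Theta$. Some value of $s$ is exceptional in Lemma 3 with probability at most $1/\ell$. Fix this $s$ and a point $\theta_0\in\Theta$, and write $\mathsf E_\theta$ for $\mathsf E_{f_{\theta,s}}$.

Outside a set of $\xi$ of probability at most $2\beta$, the stationary characteristic functions for $\theta$ and $\theta_0$ differ by at most $\beta$. Their mean absolute difference is therefore at most $5\beta$. The mean of $e^{\mathrm i(\xi,X-\theta)}$ over $\xi$ is $e^{-|X-\theta|_Q^2/2}$. Using both inequalities in (12), we obtain

$$\frac{\mathsf E_\theta f_{\theta,s}(X)-\inf f_{\theta,s}}\kappa\ge\mathsf E_\theta\big(1-e^{-|X-\theta|_Q^2/2}\big)\ge F(\theta)-5\beta, \tag{15}$$

where

$$F(\theta)=\mathsf E_{\theta_0}\big(1-e^{-\|PX-P\theta\|^2/2\sigma^2}\big).$$

We claim that $\max_\Theta F\ge(1-4t)t/2$. We may assume $\max F\le t/2$. Then for every $\theta$,

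$$\mathsf P_{\theta_0}(\|PX-P\theta\|>2w)\le\frac{t/2}{1-e^{-2t}}<\frac12.$$

Any two of the complementary events intersect, so $P\Theta$ has diameter at most $4w$.

Let $Z$ be the point of the convex hull of $P\Theta$ nearest to $PX$. Then $\|Z-P\theta\|\le\min(\|PX-P\theta\|,4w)$. Since $1-e^{-x}\ge(1-4t)x$ for $0\le x\le8t$, Jensen's inequality gives

$$F(\theta)\ge\frac{1-4t}{2\sigma^2}\|\mathsf E_{\theta_0}Z-P\theta\|^2=\frac{1-4t}{2\sigma^2}\operatorname{dist}(\theta,\ \mathsf E_{\theta_0}Z+V)^2.$$

As $\dim V\le N-1$, this distance is at least $w$ for some $\theta$. The claim follows.

For that $\theta$, (15) shows that the stationary error is at least

$$\kappa\Big(\frac{(1-4t)t}2-5\beta\Big)=(1-\gamma)\frac{Kw^2}2.$$

By the reduction in 3°, Theorem 2 is proved.

**9°.** The theorems separate the roles of the two mechanisms combined in <sup>(1)</sup>. Under the entropy condition of Theorem 1, a counter with jumps attains the optimal order on $\mathcal M$, and no local steps can improve that order. Under the width condition of Theorem 2, it is asymptotically optimal on $\mathcal U$ to spend every state on remembering a probing direction and none on counting.

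Since $f(X)-\inf f\le\min(1,K\|X-X^*\|^2/2)$, a positive value of $R_N$ also limits convergence in probability. With that $N$, the guarantee $\mathsf P(\|X_n-X^*\|<\varepsilon)>1-\varepsilon$ for large $n$ cannot hold throughout the class once $\varepsilon$ is small.

For a fixed $d$-dimensional ball, take $r=N^{-1/2}$ on the right of (5), and $Kr^2/128=\kappa$ of order $N^{-1}\log N$ on the left. This gives

$$(d-8-o(1))\frac{\log N}{8N}\le R_N(\mathcal M)\le(d+o(1))\frac{\log N}{8N}.$$

For general sets, the second entry of the minimum in (6) is best possible up to logarithmic factors. Indeed, if $\Theta$ consists of $2N$ orthonormal vectors, then $w_N^2\ge1/2$, whereas (5) gives $R_N(\mathcal U)\le\log(2N)/(4N-3)$.

We have not determined the order of $R_N(\mathcal U)$ for the ellipsoids with $p\le1/2$, or that of $R_N(\mathcal M)$ for balls of dimension at most 8. All the results concern the steady state and give no bound on the time needed to reach it.

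### CITED LITERATURE

<sup>1</sup> E. M. Vaisbord, D. B. Yudin, Stochastic approximation for multiextremal problems in Hilbert space, *Dokl. Akad. Nauk SSSR* (1968).

<sup>2</sup> M. L. Tsetlin, *Avtomatika i Telemekhanika*, **22**, 1345 (1961).

<sup>3</sup> T. M. Cover, M. E. Hellman, *IEEE Trans. Inform. Theory*, **16**, 185 (1970).

<sup>4</sup> A. V. Kolnogorov, *Problems Inform. Transmission*, **34**, 67 (1998).

<sup>5</sup> F. T. Leighton, R. L. Rivest, *IEEE Trans. Inform. Theory*, **32**, 733 (1986).

<sup>6</sup> T. Berg, O. Ordentlich, O. Shayevitz, Statistical inference with limited memory: a survey, arXiv:2312.15225.

<sup>7</sup> Z. Lyu, Z. Huang, Memory–batch trade-offs in Lipschitz bandits, arXiv:2608.07922.

<sup>8</sup> K. Chandramouli et al., Generalized deterministic perturbations for stochastic gradient search, arXiv:1702.06250.

<sup>9</sup> J. C. Spall, *Automatica*, **33**, 109 (1997).

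<sup>10</sup> A. N. Kolmogorov, *Ann. of Math.*, **37**, 107 (1936).

<sup>11</sup> B. S. Mityagin, *Uspekhi Mat. Nauk*, **16**, No. 4, 63 (1961).

<sup>12</sup> L. Cohen, Y. Emek, O. Louidor, J. Uitto, Exploring an infinite space with finite memory scouts, arXiv:1704.02380.
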